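\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\setlist{itemsep=2pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\succeqB}{\succeq_{\!B}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf 1}

\title{\vspace{-1.5em}\textbf{A Blackwell Parallelogram}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Liu's theorem that a certain three-state, two-signal
pair of experiments meets all the many-state conditions of Mu, Pomatto,
Strack, and Tamuz, although Blackwell dominance holds at no sample size. The
likelihood vectors of the four signals form a parallelogram. Integrating one
mixed derivative over it gives all six Kullback--Leibler inequalities and five
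of the six families of moment-generating-function inequalities. The sixth
family follows from the monotonicity of $\rho+1/\rho$ on $[1,\infty)$. We also
obtain both directions of Liu's finite simplex theorem from one matrix
inversion. The proofs use only elementary calculus and linear algebra.
\end{abstract}

\section{Introduction}

A source experiment $P$ Blackwell dominates a target experiment $Q$ when the
target can be simulated from the source without knowledge of the state
(Blackwell, 1953). For finite experiments, this means that some row-stochastic
matrix $K$ satisfies
\begin{equation}
Q_i(y)=\sum_x P_i(x)K(x,y)\qquad\text{for all states $i$ and target signals $y$.}
\label{eq:garbling}
\end{equation}
Mu, Pomatto, Strack, and Tamuz (2021, Appendix~K) found
moment-generating-function (MGF) and Kullback--Leibler (KL) inequalities that a
bounded generic pair must satisfy if $P$ dominates $Q$ in all large samples.
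They conjectured that these inequalities are also sufficient.

The main section of Liu (2026) contains two theorems. Theorem~2 there is a
barycentric criterion for dominance by a square source. Theorem~4 refutes the
conjecture with an explicit pair for which dominance fails at every sample
size. We prove both as stated, the second for Liu's own pair.

The difficulty lies in showing that this pair satisfies a continuum of strict
inequalities. Liu's verification uses a separate lemma for each of three
positive cones, an auxiliary experiment, H\"older's inequality, two further
lemmas for negative exponents, and six integer certificates for the KL
comparisons. We replace all of this by the identity \eqref{eq:identity} and the
one-line estimate \eqref{eq:hyperbola}. Section~3 contains the complete
verification, and Section~4 contains the two theorems. The short argument
excluding a garbling is in Appendix~A.

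\subsection*{Relation to earlier work on the conjecture}

Farooq, Fritz, Haapasalo, and Tomamichel (2023, Theorem~19) prove sufficiency
when certain limiting, or tropical, quantities are also strictly ordered. Liu's
pair escapes their theorem because one of these quantities, the maximum over
signals of $E_0^2/(E_1E_2)$, is $25/16$ for both $E=P$ and $E=Q$. Balsubramani
(2026, Proposition~D.1) gives another three-state counterexample. In that
example dominance holds at sample size two, so it does not yield the theorem
considered here.

The example below is Liu's. So is the idea of excluding a garbling by combining
equality in the arithmetic--geometric mean inequality with unique
factorization; Appendix~A only shortens that argument. Signing a four-point
difference through second derivatives is the standard device for directionally
convex, or ultramodular, functions (Shaked and Shanthikumar, 1990; Marinacci and
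Montrucchio, 2005). Our contribution is to observe that this device applies to
the example and disposes of nearly all its inequalities at once. No result from
these papers is used in the proofs.

\section{The experiments and their products}

An experiment $E=(E_i)_{i\in I}$ assigns to each state a probability
distribution on a finite signal set. The notation $P\succeqB Q$ means that
\eqref{eq:garbling} has a row-stochastic solution, and $E^{\otimes n}$ consists
of $n$ draws from $E$ that are independent given the state. Liu's pair has
$I=\{0,1,2\}$ and
\begin{equation}
\begin{aligned}
P_0&=(1/2,1/2), & P_1&=(1/5,4/5), & P_2&=(4/5,1/5),\\
Q_0&=(1/2,1/2), & Q_1&=(2/5,3/5), & Q_2&=(11/15,4/15).
\end{aligned}
\label{eq:experiments}
\end{equation}

To a signal $\sigma$ of $E\in\{P,Q\}$ attach the numbers $z_i=15E_i(\sigma)$.
Since $z_0=15/2$ for all four signals, each is described by its point
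$(z_1,z_2)$:
\begin{equation}
P:\quad(3,12),\ (12,3);\qquad\qquad Q:\quad(6,11),\ (9,4).
\label{eq:points}
\end{equation}
Each pair sums to $(15,15)$, so the two experiments are the diagonals of a
parallelogram. Three of its vertices lie on the hyperbola $z_1z_2=36$.

For the products, let $y^*$ be the target word in which the second signal
occurs all $n$ times. If a source word $w$ of length $n$ contains the second
signal $m$ times, put $Z(w)=4^m/3^n$. Then \eqref{eq:experiments} gives
\begin{equation}
\frac{P_0^{\otimes n}(w)}{Q_0^{\otimes n}(y^*)}=1,\qquad
\frac{P_1^{\otimes n}(w)}{Q_1^{\otimes n}(y^*)}=Z(w),\qquad
\frac{P_2^{\otimes n}(w)}{Q_2^{\otimes n}(y^*)}=\frac1{Z(w)}.
\label{eq:ratios}
\end{equation}

\section{The MGF and KL conditions}

For a state $i$, let $j<k$ be the other two states and set
\begin{equation}
M_E^i(u,v)=\sum_\sigma E_i(\sigma)^{1+u+v}E_j(\sigma)^{-u}E_k(\sigma)^{-v}.
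\label{eq:mgf}
\end{equation}
The conditions of Mu et al.\ require, for every state $i$,
\begin{enumerate}[label=(C\arabic*)]
\item $M_P^i(u,v)>M_Q^i(u,v)$ whenever $u,v\ge0$ and $u+v>0$;
\item $M_P^i(u,v)<M_Q^i(u,v)$ whenever $u,v\le0$ and $-1<u+v<0$;
\item $\KL(P_i\Vert P_j)>\KL(Q_i\Vert Q_j)$ for every $j\ne i$.
\end{enumerate}
The pair is \emph{bounded} if all log-likelihood ratios are bounded. It is
\emph{pairwise generic} if, for all $i\ne j$, the functions $\log(P_i/P_j)$ and
$\log(Q_i/Q_j)$ have different maxima and different minima.

\begin{proposition}[The hypotheses of the conjecture]\label{prop:conditions}
The pair \eqref{eq:experiments} is strictly positive, bounded, and pairwise
generic, and it satisfies \textup{(C1)--(C3)}.
\end{proposition}

\begin{proof}
All entries are positive, so the pair is bounded. Both target points in
\eqref{eq:points} have $3<z_1,z_2<12$. Hence the values of $z_1/z_0$,
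$z_2/z_0$, and $z_1/z_2$ at the target points lie strictly between their values
at the two source points. This gives genericity.

For a smooth function $g$ on $(0,\infty)^2$, with second partial derivatives
$g_{11},g_{12},g_{22}$, put
\[
\Delta(g)=g(3,12)+g(12,3)-g(6,11)-g(9,4).
\]
Integrating $\partial_s\partial_t\,g(3+3s+6t,\,12-s-8t)$ over the unit square
gives
\begin{equation}
\Delta(g)=\int_0^1\!\!\int_0^1
\bigl(18g_{11}-30g_{12}+8g_{22}\bigr)(3+3s+6t,\,12-s-8t)\,ds\,dt.
\label{eq:identity}
\end{equation}
Thus $\Delta(g)>0$ if the vector $T(g)=(g_{11},-g_{12},g_{22})$ is nonzero with
nonnegative entries at every point. Likewise, $\Delta(g)<0$ if it is nonzero
with nonpositive entries at every point.

\smallskip
\emph{The KL inequalities.}
We have $\KL(P_i\Vert P_j)-\KL(Q_i\Vert Q_j)=\Delta(g)/15$ for
$g=z_i\log(z_i/z_j)$, with $z_0$ held at $15/2$. In the variables $z_i,z_j$,
this expression has pure second derivatives $1/z_i>0$ and $z_i/z_j^2>0$, and
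mixed derivative $-1/z_j<0$. At least one of $i,j$ belongs to $\{1,2\}$, so
$T(g)$ is nonnegative and nonzero. This proves (C3).

\smallskip
\emph{The MGF inequalities.}
Let $a$ and $b$ be the exponents of $E_1$ and $E_2$ in \eqref{eq:mgf}, and take
$g=z_1^az_2^b$. Then $M_P^i-M_Q^i=z_0^{1-a-b}\Delta(g)/15$, and the entries of
$T(g)$ have the signs of
\[
a(a-1),\qquad -ab,\qquad b(b-1).
\]
These vanish together only if the three exponents in \eqref{eq:mgf} are $1,0,0$
in some order. That does not happen in (C1) or (C2), where
$1+u+v\notin\{0,1\}$.
\begin{itemize}
\item In (C2), for any $i$, both $a$ and $b$ lie in $[0,1]$. So $T(g)\le0$ and
$\Delta(g)<0$.
\item In (C1) with $i=1$ or $2$, one of $a,b$ exceeds $1$ and the other is at
most $0$. So $T(g)\ge0$ and $\Delta(g)>0$.
\item In (C1) with $i=0$, we have $a,b\le0$, not both zero, so
$g(6,11)<g(4,9)$. The sum
$g(6/\rho,6\rho)+g(6\rho,6/\rho)=6^{a+b}(\rho^{b-a}+\rho^{a-b})$ is
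nondecreasing in $\rho\ge1$. Comparing $\rho=3/2$ with $\rho=2$ gives
\begin{equation}
g(6,11)+g(9,4)<g(4,9)+g(9,4)\le g(3,12)+g(12,3),
\label{eq:hyperbola}
\end{equation}
that is, $\Delta(g)>0$.
\end{itemize}
This proves (C1) and (C2).
\end{proof}

\section{The simplex theorem and the counterexample}

We begin with the positive result, which concerns any finite number of states.

\begin{theorem}[Simplex criterion; Liu, Theorem 2]\label{thm:simplex}
Let $P$ and $Q$ be finite experiments on the states $0,\ldots,m-1$, and let $P$
have signals $x_0,\ldots,x_{m-1}$. Suppose that $P_0$ and $Q_0$ are strictly
positive, and put
\[
r(x_j)=\bigl(P_i(x_j)/P_0(x_j)\bigr)_{i=1}^{m-1},\qquad
s(y)=\bigl(Q_i(y)/Q_0(y)\bigr)_{i=1}^{m-1}.
\]
Suppose that the points $r(x_j)$ are affinely independent, with barycentric
coordinate functions $\lambda_j$. Then $P\succeqB Q$ if and only if
$\lambda_j(s(y))\ge0$ for all $j$ and $y$.
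\end{theorem}

\begin{proof}
Regard $P$ and $Q$ as matrices with one row per state. The columns
$P_0(x_j)\,(1,r(x_j))$ of $P$ are linearly independent, so $K=P^{-1}Q$ is the
only real solution of \eqref{eq:garbling}. Its rows sum to one, because
$Q\one=\one=P\one$. Column $y$ of $Q=PK$ reads
\[
(1,s(y))=\sum_j\frac{P_0(x_j)K(x_j,y)}{Q_0(y)}\,(1,r(x_j)).
\]
The coefficients are therefore the numbers $\lambda_j(s(y))$, and they are
nonnegative exactly when $K$ is.
\end{proof}

\begin{remark}[Origin of the argument]
Liu's proof of this criterion is already short, and the only saving is that the
two directions merge. The automatic normalization of $P^{-1}Q$ is standard; it
appears, for instance, in the proof of Lemma~12 of Farooq et al. See also Wu
(2023) for a convex-hull description of the Blackwell order under affine
independence.
\end{remark}

\begin{theorem}[Failure of the sufficiency conjecture; Liu, Theorem 4]
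\label{thm:resolution}
The three-state, two-signal pair \eqref{eq:experiments} is strictly positive,
bounded, and pairwise generic, and it satisfies \textup{(C1)--(C3)}, but
\[
P^{\otimes n}\not\succeqB Q^{\otimes n}\qquad\text{for all }n\ge1.
\]
In particular, the conditions of Mu et al.\ do not imply dominance in large
samples.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:conditions} with
Proposition~\ref{prop:obstruction} below.
\end{proof}

\appendix

\section{The obstruction at every sample size}

\begin{proposition}[No garbling]\label{prop:obstruction}
For the pair \eqref{eq:experiments} and any $n\ge1$, no row-stochastic matrix
carries $P^{\otimes n}$ to $Q^{\otimes n}$.
\end{proposition}

\begin{proof}
Suppose that $K$ does, and put $k(w)=K(w,y^*)\ge0$. By \eqref{eq:ratios}, the
three garbling equations at $y^*$ are
\[
\sum_w k(w)=1,\qquad\sum_w k(w)Z(w)=1,\qquad\sum_w \frac{k(w)}{Z(w)}=1.
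\]
Hence $\sum_w k(w)\,(Z(w)-1)^2/Z(w)=1-2+1=0$. But $Z(w)\ne1$ for every $w$,
since $3$ divides $3^n$ and does not divide $4^m$. So $k$ vanishes identically,
which contradicts the first equation.
\end{proof}

\section{Scope of the argument}

The proof of Theorem~\ref{thm:resolution} depends on the positions of the four
points rather than on numerical estimates, so it also gives a two-parameter
family of counterexamples. Fix $1<d<c$, keep $P_0=Q_0=(1/2,1/2)$, and use the
scale $z_i=(1+c)E_i(\sigma)$. Give $P$ the points $A=(1,c)$ and $B=(c,1)$, and
give $Q$ the points $C=A+B-D$ and $D=(d,c/d)$.

Both target points lie in the open square $(1,c)^2$, which gives positivity and
genericity. The sides $C-A$ and $D-A$ both have sign pattern $(+,-)$, so
\eqref{eq:identity} holds on the new parallelogram with other positive
constants in place of $18$, $30$, and $8$. Each coordinate of $C$ exceeds the
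corresponding coordinate of $(c/d,d)$ by $(d-1)(c-d)/d>0$, so the comparison
\eqref{eq:hyperbola} goes through on the hyperbola $z_1z_2=c$. Finally,
\eqref{eq:ratios} holds with $Z(w)=c^m/d^n$. The conclusion of
Theorem~\ref{thm:resolution} therefore holds whenever $\log d/\log c$ is
irrational. Liu's pair is the case $c=4$, $d=3$.

We have not revisited the countable diagnostic model or the restricted
completions in Liu's appendices. Neither theorem depends on them.

\section*{References}
\begingroup
\small
\raggedright

\begin{itemize}
\item Blackwell (1953), ``Equivalent Comparisons of Experiments,''
\textit{Annals of Mathematical Statistics},
\url{https://doi.org/10.1214/aoms/1177729032}.
\item Mu, Pomatto, Strack, and Tamuz (2021), ``From Blackwell Dominance in
Large Samples to R\'enyi Divergences and Back Again,'' \textit{Econometrica}
89, 475--506, and its online supplement,
\url{https://doi.org/10.3982/ECTA17548}.
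\item Liu (2026), ``Blackwell Boundaries,''
\url{https://arxiv.org/abs/2609.35062}.
\item Farooq, Fritz, Haapasalo, and Tomamichel (2023), ``Matrix Majorization in
Large Samples,'' \url{https://arxiv.org/abs/2301.07353}.
\item Balsubramani (2026), ``All You Need Is Log,''
\url{https://arxiv.org/abs/2606.27349}.
\item Shaked and Shanthikumar (1990), ``Parametric Stochastic Convexity and
Concavity of Stochastic Processes,'' \textit{Annals of the Institute of
Statistical Mathematics}.
\item Marinacci and Montrucchio (2005), ``Ultramodular Functions,''
\textit{Mathematics of Operations Research},
\url{https://doi.org/10.1287/moor.1040.0143}.
\item Wu (2023), ``A Geometric Blackwell's Order,'' \textit{Economics Letters}.
\end{itemize}
\endgroup

\end{document}
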